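\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\EE}{\mathscr{E}}
\newcommand{\EB}{\mathscr{B}}
\newcommand{\EC}{\mathscr{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\df}{\mathfrak{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Is a Steeper Transition More Informative? Comparison of Poissonian
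Smooth Change-Point Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare, at a fixed sample size, smooth change-point models for Poisson
processes which have the same two intensity levels and differ in the
transition between them. For estimation, a steeper transition is never worse:
whatever the monotone profile of the transition, the Bayes and minimax risks
under a convex loss are nondecreasing in its length. In the sense of
Blackwell the answer is quite different. At every sample size, a linear
transition of length $\delta$ is more informative than one of length
$\delta'$ if and only if $\delta'/\delta$ is an integer. On an unbounded
parameter set, a profile with finite mean is more informative than another if
and only if it is a convolution factor of the latter. Finally, we find the
first-order term of the Le~Cam deficiency between any two such models in the
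fast regime $n\delta_n\to0$. In particular, the Le~Cam distance between the
linear and the pure change-point models with jump $r$ is equivalent to
$|r|\,n\delta_n/8$.
\end{abstract}

\section{Introduction}

In the smooth change-point model for Poisson processes, one estimates a
location $\theta$ from $n$ independent realizations of a process with
intensity
\begin{equation}\label{model}
\lambda_\theta(t)=a+r\,F\Bigl(\frac{t-\theta}{\delta}\Bigr).
\end{equation}
The \emph{profile} $F$ increases from $0$ to $1$, so that the intensity
passes from the level $a>0$ to the level $b=a+r>0$ in a time of
order~$\delta$. The limiting case $\delta=0$ is the pure change-point model,
for which we refer to \citet{Kut98}.

For the linear profile, this model was studied by \citet{AD21,AD26} with the
method of \citet{IH81}. When $n\delta_n\to+\infty$ (the \emph{slow regime}),
it is locally asymptotically normal with Fisher information
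$nr\ln(b/a)/\delta_n$. When $n\delta_n\to0$ (the \emph{fast regime}), the
Bayesian and maximum likelihood estimators behave as in the pure change-point
model. For the maximum likelihood estimator, the proof in \citet{AD26} relies
on the Skorokhod $M_1$ topology and on a one-sided bound on the slope of the
log-likelihood, called there \emph{Lipschitz growth}.

These results suggest that lengthening the transition can only destroy
information. However, they describe one model at a time, and only
asymptotically. Here we ask whether this is true for a given $n$: \emph{is a
steeper transition more informative?} The appropriate language is that of the
comparison of experiments of \citet{Bla53} and \citet{LC64}.

For a single observation $\theta+\xi$ from a location family, such questions
are classical. By a theorem of \citet{Boll55}, one noise is more informative
than another if and only if it is a convolution factor of it, and
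\citet{Tor72} expressed the deficiency as a distance to the set of
convolutions. The effect of rescaling the noise was examined by \citet{Sto61}
and \citet{Leh88}. Lehmann showed that two uniform noises are comparable only
when the ratio of their lengths is an integer, and that for log-concave
noises the comparison in monotone decision problems is given by the
dispersive order.

None of these results applies to~\eqref{model}. Lehmann's theory requires a
real observation with monotone likelihood ratio. Boll's criterion concerns
one observation, whereas a randomization of a Poisson process may use all the
events jointly, for instance by first estimating~$\theta$. This difference
matters in general, since incomparable experiments often become comparable
after replication (see \citet{MPST21} for two-point parameter sets). In view
of the Gaussian limit in the slow regime, one might expect the same to happen
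here.

Our first result is positive. If $F$ is less dispersed than $G$, then $F$ is
at least as good as $G$ in every one-sided testing problem and in estimation
with any convex loss (Theorem~\ref{T-disp}). In contrast with Lehmann's
theorem, no log-concavity is needed: the profiles may have jumps, flat
stretches or singular parts.

Our main result is that this comparison does not extend to all decision
problems, however large the sample is. Two linear transitions are comparable
only if the length of one is a multiple of the length of the other
(Theorem~\ref{T-ramp}). For arbitrary profiles, the convolution criterion
holds at every sample size (Theorem~\ref{T-conv}). Thus, whenever one of
these experiments can be simulated from another, it can be simulated by
displacing the events independently. Both proofs exploit the fact that the
Lipschitz growth bound is attained, or nearly so, on stretches without
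events.

Lastly, we measure the failure of the comparison in the fast regime, where we
compute the first-order term of the deficiency for any two profiles
(Theorem~\ref{T-def}). For linear transitions of lengths $\delta_n$ and
$c\,\delta_n$, this term is
\[
|r|\,n\delta_n\,\frac{\{c\}(1-\{c\})}{8c}\,,
\]
where $\{c\}$ is the fractional part of~$c$. We are not aware of earlier
results on the comparison of smooth change-point experiments.

Section~\ref{S-model} contains the definitions. Estimation and one-sided
tests are treated in Section~\ref{S-disp}, the Blackwell order in
Section~\ref{S-Black}, and the fast regime in Section~\ref{S-fast}.
Section~\ref{S-disc} discusses the hypotheses and some remaining questions.

\section{Smooth change-point experiments and their comparison}
\label{S-model}

\subsection{The model}

We fix $a,b>0$ with $r=b-a\ne0$, and a nonempty open interval
$\Theta\subset\RR$ of length $|\Theta|\le+\infty$. A distribution function
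and the corresponding measure are denoted by the same letter, and
$\langle x\rangle$ is the unit mass at~$x$.

\begin{definition}
A \emph{profile} is a distribution function $F$ on $\RR$ with a finite first
moment. For $n>0$, the experiment
$\EE_n(F)=(\Pb_\theta,\ \theta\in\Theta)$ consists in observing a Poisson
process $X$ on $\RR$ with intensity $n\lambda^F_\theta$, where
$\lambda_\theta^F(t)=a+rF(t-\theta)$.
\end{definition}

We put $F_\delta(t)=F(t/\delta)$ for $\delta>0$ and
$F_0=\ind_{[0,+\infty)}$, and we write $U$ for the uniform distribution
on~$[0,1]$. For integer $n$, observing $X$ is equivalent to observing $n$
independent processes with intensity $\lambda_\theta^F$, because their
superposition is sufficient. Events in a region where the intensity does not
depend on $\theta$ may be discarded. Hence $\EE_n(U_\delta)$ is equivalent to
the model of \citet{AD21,AD26} with constant baseline $\psi\equiv a$.

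We will use the following standard facts (see \citet{Kin93} and
\citet{Kut98}). Throughout,
\[
\|f\|_\pm=\max\Bigl\{\int_\RR f_+(t)\dd t,\ \int_\RR f_-(t)\dd t\Bigr\}
\qquad\text{and}\qquad \|\Pb-\Qb\|=\sup_A|\Pb(A)-\Qb(A)|.
\]
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} Translating time amounts to translating $\Theta$. Dividing
time by $\delta$ turns $\EE_n(F_\delta)$ into $\EE_{n\delta}(F)$ with
parameter $\theta/\delta$.
\item\label{P2} Displacing the events by independent variables of law $H$
turns $\EE_n(F)$ into $\EE_n(F*H)$. In particular, translating a profile
gives an equivalent experiment.
\item\label{P3} The laws of Poisson processes with intensities $\lambda$ and
$\mu$ are at distance at most $\|\lambda-\mu\|_\pm$. Indeed, both processes
are obtained by adding an independent remainder to a process with intensity
$\min\{\lambda,\mu\}$, and the two remainders can be coupled so that both are
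empty with probability $\exp\{-\|\lambda-\mu\|_\pm\}$.
\item\label{P4} The measures $\Pb_\theta$ are equivalent, and
\[
\frac{\mathrm d\Pb_\theta}{\mathrm d\Pb_{\theta_0}}(X)
=e^{nr(\theta-\theta_0)}\prod_{x\in X}
\frac{\lambda^F_\theta(x)}{\lambda^F_{\theta_0}(x)}\,.
\]
\end{enumerate}

Reversing time exchanges $a$ and $b$ and reflects the profiles, and all our
statements are invariant under this operation. \emph{We therefore assume
$r>0$ in the proofs.} Each factor of the product in~\ref{P4} is then
nonincreasing in $\theta$, which is the Lipschitz growth property of
\citet{AD26}.

\subsection{Blackwell order, deficiency and testing problems}

\begin{definition}
Let $\EE=(\Pb_\theta)$ and $\EE'=(\Qb_\theta)$ be experiments on $\Theta$. We
say that $\EE$ is \emph{more informative} than $\EE'$, and write
$\EE\succeq\EE'$, if there is a Markov kernel $K$ with
$\Pb_\theta K=\Qb_\theta$ for all $\theta$. The \emph{deficiency} of $\EE$
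with respect to $\EE'$ is
\[
\df(\EE,\EE')=\inf_K\,\sup_{\theta\in\Theta}\|\Pb_\theta K-\Qb_\theta\|,
\]
and their \emph{Le~Cam distance} is $\max\{\df(\EE,\EE'),\df(\EE',\EE)\}$.
\end{definition}

A finite signed measure $m=m_+-m_-$ on $\Theta$ defines the problem of
testing between two hypotheses weighted by $m_+$ and~$m_-$. The smallest
weighted sum of the error probabilities is $m_+(\Theta)-V(\EE,m)$, where
\begin{equation}\label{V}
V(\EE,m)=\sup_{0\le\phi\le1}\int\Ex_\theta\phi\ m(\mathrm d\theta)
=\int\Bigl(\int L(\theta,x)\,m(\mathrm d\theta)\Bigr)_+\mu(\mathrm dx)
\end{equation}
and $L$ is the likelihood with respect to a dominating measure~$\mu$. Clearly
$\EE\succeq\EE'$ implies $V(\EE,m)\ge V(\EE',m)$. Also, changing each
$\Pb_\theta$ by at most $\varepsilon$ changes $V$ by at most
$\varepsilon\,|m|(\Theta)$.

We call $m$ \emph{one-sided} if, for some $\theta_0$, the measure $m_+$ is
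carried by $(-\infty,\theta_0]$ and $m_-$ by $[\theta_0,+\infty)$.

\section{Comparison in estimation and in one-sided testing}
\label{S-disp}

We say that $F$ is \emph{steeper} than $G$ if the difference $G^{-1}-F^{-1}$
of the quantile functions is nondecreasing on $(0,1)$. This is the usual
dispersive order. For any profile, $F_\delta$ is steeper than $F_{\delta'}$
when $0\le\delta\le\delta'$. By a \emph{convex loss} we mean a convex
function $w:\RR\to[0,+\infty)$ with $w(0)=0$ and $w(x)\to+\infty$ as
$|x|\to+\infty$. The risk of an estimator $\bar\theta$ is
$\Ex_\theta w(\bar\theta-\theta)$.

\begin{theorem}\label{T-disp}
Let $n>0$, and let $F$ be steeper than $G$. Then:
\begin{enumerate}[label=$(\roman*)$]
\item $V(\EE_n(F),m)\ge V(\EE_n(G),m)$ for every one-sided $m$;
\item for every convex loss, the minimax risk and the Bayes risk for any
prior with compact support in $\Theta$ are not larger in $\EE_n(F)$ than in
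$\EE_n(G)$.
\end{enumerate}
\end{theorem}

Let us first point out a consequence. Take $\Theta=\RR$ and $w(x)=|x|^p$ with
$p\ge1$, and let $R_n(F)$ be the minimax risk. By~\ref{P1}, we have
$n^pR_n(F_\delta)=R_1(F_{n\delta})$. So the normalized risk is a
nondecreasing function of the single variable $n\delta$, from the fast regime
through the critical one ($n\delta$ of order one) to the slow regime.

The proof rests on the following rearrangement inequality. For log-concave
densities and dilations, an inequality of this type is Theorem~2.3 of
\citet{AALMZ23}. Differentiating along a continuous motion, as we do, is a
familiar device in Kneser--Poulsen problems (see \citet{Csi98}).

\begin{lemma}\label{L-geom}
Let $u$ be a $C^1$ function such that $u'$ has compact support,
$u(\pm\infty)\le0$, and $u$ is nondecreasing on $(-\infty,\theta_0]$ and
nonincreasing on $[\theta_0,+\infty)$. If $F$ and $G$ have compact supports
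and $F$ is steeper than $G$, then
\[
\int_\RR(u*G)_+\dd x\le\int_\RR(u*F)_+\dd x,
\qquad\text{where } u*F(x)=\int u(x-z)\,F(\mathrm dz).
\]
\end{lemma}

\begin{proof}
Put $v=G^{-1}-F^{-1}$ and $\xi_s=F^{-1}+sv$ for $s\in[0,1]$. These functions
are bounded and nondecreasing on $(0,1)$. Let
\[
g_s(x)=\int_0^1u\bigl(x-\xi_s(y)\bigr)\dd y,
\]
so that $g_0=u*F$ and $g_1=u*G$. The open sets $\{g_s>0\}$ lie in a fixed
compact set, and Fubini's theorem gives
\[
\int(g_1)_+\dd x-\int(g_0)_+\dd x
=\int_0^1\int_{\{g_s>0\}}\partial_sg_s(x)\dd x\dd s.
\]
Fix $s$ and a connected component $(p,q)$ of $\{g_s>0\}$, and put
$h(z)=u(q-z)-u(p-z)$. Then
\[
\int_p^q\partial_sg_s(x)\dd x=-\int_0^1v(y)\,h\bigl(\xi_s(y)\bigr)\dd y
\quad\text{and}\quad
\int_0^1h\bigl(\xi_s(y)\bigr)\dd y=g_s(q)-g_s(p)=0.
\]
The function $h$ is nonpositive for $z\le p-\theta_0$, nonnegative for
$z\ge q-\theta_0$, and nondecreasing in between. Hence $h\circ\xi_s$ is
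nonpositive to the left of some point of $[0,1]$ and nonnegative to its
right. As $v$ is nondecreasing, there is a constant $v_0$ such that
$(v-v_0)\,h\circ\xi_s\ge0$ almost everywhere. Therefore
$\int_0^1v\,(h\circ\xi_s)\dd y\ge0$, and every component gives a nonpositive
contribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-disp}]
We begin with some reductions for $(i)$. Clipping the argument of $F^{-1}$
and $G^{-1}$ to $[1/k,1-1/k]$ preserves the dispersive order and gives
compactly supported profiles, whose $L^1$ distances to $F$ and $G$ tend to
zero. By~\ref{P3}, we may thus assume that $F$ and $G$ have compact supports.
By~\ref{P2}, we may assume that they have the same mean. By truncation, we
may assume that $m$ is carried by a compact interval $\KK\subset\Theta$, to
which we restrict the parameter. Let $W$ be a bounded open interval
containing $\KK+\supp F$ and $\KK+\supp G$. Events outside $W$ can be
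discarded.

For an integer $N>nb|W|$, let $\EB_N(F)$ be the experiment whose outcome is
either a point $x\in W$, with density $n\lambda_\theta^F(x)/N$, or the empty
configuration. Since the means are equal, we have
$\int_W\lambda^F_\theta=\int_W\lambda_\theta^G$ for $\theta\in\KK$, so the
empty configuration has the same probability for $F$ and~$G$. Moreover,
\[
\int\lambda_\theta^F(x)\,m(\mathrm d\theta)=u*F(x),\qquad\text{where }
u(x)=a\,m(\KK)+r\,m\bigl((-\infty,x]\bigr).
\]
Consequently,
\begin{equation}\label{one-event}
V(\EB_N(F),m)-V(\EB_N(G),m)
=\frac nN\int_W\bigl[(u*F)_+-(u*G)_+\bigr]\dd x.
\end{equation}

The function $u$ first increases and then decreases, and its limits are
$a\,m(\KK)$ and $b\,m(\KK)$. If $m(\KK)\ge0$, then $u\ge0$ and
\eqref{one-event} vanishes. If $m(\KK)<0$, both convolutions are negative
outside $W$, and we may integrate over~$\RR$. Convolve $m_+$ with a smooth
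density on $[-\varepsilon,0]$ and $m_-$ with a smooth density on
$[0,\varepsilon]$. This changes $u$ by $O(\varepsilon)$ in $L^1$ and makes
Lemma~\ref{L-geom} applicable. Letting $\varepsilon\to0$, we find that
\eqref{one-event} is nonnegative for every one-sided $m$ carried by $\KK$.

Next, if $\EE$ is an experiment with likelihood $L$ with respect to $\mu$,
then \eqref{V} yields
\[
V(\EB_N(F)\otimes\EE,m)
=\int V\bigl(\EB_N(F),L(\cdot,y)\,m\bigr)\,\mu(\mathrm dy),
\]
and each measure $L(\cdot,y)\,m$ is again one-sided. Replacing the factors
one at a time, we get
$V(\EB_N(F)^{\otimes N},m)\ge V(\EB_N(G)^{\otimes N},m)$. The outcome of
$\EB_N(F)$ is within total variation distance $(nb|W|/N)^2$ of a Poisson
process on $W$ with intensity $n\lambda^F_\theta/N$, and the superposition of
$N$ independent such processes is sufficient. So
$V(\EB_N(F)^{\otimes N},m)\to V(\EE_n(F),m)$ as $N\to+\infty$, and likewise
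for $G$. This proves $(i)$.

To prove $(ii)$, let $\pi$ be a compactly supported prior and $w'$ the right
derivative of~$w$. For each $v\in\RR$, the measure
$m_v(\mathrm d\theta)=w'(v-\theta)\,\pi(\mathrm d\theta)$ is one-sided. Since
\[
w(\bar\theta-\theta)=\int_\RR
\bigl(\ind_{\{\theta\le v<\bar\theta\}}+\ind_{\{\bar\theta\le v<\theta\}}\bigr)
\,|w'(v-\theta)|\dd v,
\]
the integrated risk of $\bar\theta$ in $\EE_n(F)$ equals
\[
\int_\RR\Bigl[(m_v)_+(\Theta)
-\int\Pb_\theta(\bar\theta\le v)\,m_v(\mathrm d\theta)\Bigr]\dd v
\ \ge\ \int_\RR\bigl[(m_v)_+(\Theta)-V(\EE_n(F),m_v)\bigr]\dd v.
\]
The function $v\mapsto\int L(\theta,X)\,m_v(\mathrm d\theta)$ is
nondecreasing and right-continuous, and it takes both signs. If $\bar\theta$
is the first point at which it is nonnegative, the test
$\ind_{\{\bar\theta\le v\}}$ is optimal in~\eqref{V} for all $v$ at once. The
right-hand side is therefore the Bayes risk. The same formula holds for $G$,
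and $(i)$ gives the comparison of the Bayes risks.

Finally, in a dominated experiment with a convex loss as defined above, the
minimax risk is the supremum of the Bayes risks over finitely supported
priors. This is the minimax theorem of decision theory (see
\citet[Chapter~2]{LC86} or \citet{Str85}), and it completes the proof.
\end{proof}

\begin{remark}
Assertion $(i)$ already fails for two-sided alternatives. Take $\Theta=\RR$,
$F=\frac12(\langle0\rangle+\langle1\rangle)$ and
$m=\langle-1\rangle-2\langle0\rangle+\langle1\rangle$. Then
$u=r(\ind_{[-1,0)}-\ind_{[0,1)})$, so that $\int(u*F_1)_+=r/2$ and
$\int(u*F_2)_+=r$. Using \eqref{one-event} with $N=1$, after matching the
means, we obtain
\[
V(\EE_n(F_1),m)-V(\EE_n(F_2),m)=-nr/2+O(n^2),\qquad n\to0.
\]
By~\ref{P1}, for testing $\theta=0$ against $\theta=\pm\delta$ with $n\delta$
small, $F_{2\delta}$ is strictly better than $F_\delta$.
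\end{remark}

\section{Comparison in the sense of Blackwell}
\label{S-Black}

\subsection{Linear transitions}

\begin{theorem}\label{T-ramp}
Let $n>0$, $\delta>0$ and $0<\delta'<|\Theta|$. Then
$\EE_n(U_\delta)\succeq\EE_n(U_{\delta'})$ if and only if $\delta'/\delta$ is
an integer.
\end{theorem}

For example, take $\delta'_n=100.5\,\delta_n$ in the slow regime. The first
experiment has a hundred times more Fisher information than the second, and
their Gaussian limits are ordered. Yet the experiments themselves are not
ordered for any $n$ such that $\delta_n'<|\Theta|$.

\begin{proof}
If $\delta'=k\delta$, then
$U_{\delta'}=U_\delta*\frac1k\sum_{j=0}^{k-1}\langle j\delta\rangle$, and
\ref{P2} applies.

Conversely, suppose that a kernel $K$ turns the first experiment into the
second, and that $k\delta<\delta'<(k+1)\delta$ for an integer $k\ge0$. Choose
$[\beta-S,\beta]\subset\Theta$ with $S>\delta'$. By~\ref{P4}, for
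$s\in[0,S]$ we have
\[
\frac{\mathrm d\Pb_{\beta-s}}{\mathrm d\Pb_\beta}(X)=e^{-nrs}M_X(s),\qquad
M_X(s)=\prod_{x\in X}\frac{a+rU_\delta(s-s_x)}{a+rU_\delta(-s_x)}\,,\qquad
s_x=\beta-x.
\]
We call \emph{ramps} those intervals $(s_x,s_x+\delta)$ which meet $(0,S)$.
There are finitely many of them. The function $M_X$ is continuous and
nondecreasing on $[0,S]$. It is strictly increasing on the ramps and constant
on any interval that meets none. Define $M_Y$ in the same way for the second
experiment.

Give $(X,Y)$ the law $\Pb_\beta(\mathrm dX)K(X,\mathrm dY)$. The likelihood
ratio of $Y$ is the conditional expectation of that of $X$, and the
exponential factors coincide. Hence $\Ex(M_X(s)\mid Y)=M_Y(s)$. Using a
regular conditional distribution, monotonicity and continuity, we see that
almost surely this holds for all $s\in[0,S]$ simultaneously.

With positive probability, $Y$ has a single ramp $(s_0,s_0+\delta')$, and
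$0<s_0<S-\delta'$. So there exist such an $s_0$ and a probability measure
$\nu$ on configurations for which
\begin{equation}\label{mixture}
\int M_X(s)\,\nu(\mathrm dX)=1+\frac ra\,U_{\delta'}(s-s_0),\qquad0\le s\le S.
\end{equation}
The right-hand side is constant on $[0,s_0]$ and on $[s_0+\delta',S]$. Thus,
$\nu$-almost surely, all the ramps of $X$ are contained in
$(s_0,s_0+\delta')$.

We now show by induction on $j=0,\dots,k$ that, $\nu$-almost surely, every
ramp starting strictly before $s_0+j\delta$ starts at a point of
$s_0+\delta\ZZ$. For $j=0$ there is no such ramp. Assume the claim for some
$j<k$, and let $I=(s_0+j\delta,s_0+(j+1)\delta)$. No ramp ends in $I$, so
each factor of $M_X$ is positive, nondecreasing and convex on~$I$. Hence
$M_X$ is convex on $I$. Its mean~\eqref{mixture} is affine on $I$, which
forces $M_X$ to be affine there almost surely. A ramp starting in $I$ would
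create a corner of $M_X$. So there is none, and the claim holds for $j+1$.

Every ramp starts no later than $s_0+\delta'-\delta<s_0+k\delta$. By the
claim, it then ends no later than $s_0+k\delta$. Therefore $M_X$ is almost
surely constant on $(s_0+k\delta,s_0+\delta')$, whereas its mean is strictly
increasing there. This is a contradiction.
\end{proof}

\begin{remark}\label{R-psi}
The proof of necessity is unchanged if $a$ is replaced by a positive
continuous baseline $\psi(t)$, as in \citet{AD26}, and even if the two
experiments have different baselines. In particular, when $\delta'/\delta$ is
not an integer, no amount of background noise added to the second experiment
makes it less informative than the first.
\end{remark}

\subsection{Arbitrary profiles}

We measure how far $F$ is from being a convolution factor of $G$ by
\[
D(F,G)=\inf_H\|G-F*H\|_\pm,
\]
where $H$ runs over the probability measures on $\RR$ and the norm is applied
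to the difference of the distribution functions. We need a dual expression
for this quantity. Let $\EC$ be the set of compactly supported $C^1$
functions $\chi$ such that $\osc\chi'=\sup\chi'-\inf\chi'\le1$, and put
\[
\sigma(\chi)=\sup_{h\in\RR}\int\chi(x+h)\,F(\mathrm dx)\ge0,\qquad
\Gamma(\chi)=\int\chi\dd G-\sigma(\chi).
\]

\begin{lemma}\label{L-dual}
We have $D(F,G)=\sup_{\chi\in\EC}\Gamma(\chi)$, and the infimum defining $D$
is attained. In particular, $D(F,G)=0$ if and only if $G=F*H$ for some~$H$.
\end{lemma}

\begin{proof}
Let $B(H,\chi)=\int\chi\dd G-\int\chi\dd(F*H)$, where $H$ now runs over the
sub-probability measures. These form a convex and vaguely compact set, and
$\EC$ is convex. The function $B$ is affine in each argument. It is
continuous in $H$, because $h\mapsto\int\chi(x+h)F(\mathrm dx)$ is continuous
and vanishes at infinity. Under these conditions, the minimax theorem of
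\citet{Fan53} gives
\[
\min_H\sup_\chi B(H,\chi)=\sup_\chi\min_HB(H,\chi)=\sup_\chi\Gamma(\chi).
\]

Suppose that $H(\RR)<1$. Take $\chi=C\chi_0(\cdot/R)$, where $\chi_0$ is a
compactly supported $C^1$ function with $\chi_0(0)=1$. This function belongs
to $\EC$ for large $R$, and $B(H,\chi)\to C(1-H(\RR))$ as $R\to+\infty$. As
$C$ is arbitrary, $\sup_\chi B=+\infty$.

Suppose that $H(\RR)=1$. Then $B(H,\chi)=\int\chi'\Delta\dd t$ with
$\Delta=F*H-G$. The range of $\chi'$ lies in $[-c,1-c]$ for some $c\in[0,1]$,
so $B\le\|\Delta\|_\pm$. For the converse, let $0<c<1$, and let $g$ be
continuous and compactly supported with $0\le g\le1-c$. Choose a continuous
compactly supported $g_1$ with $0\le g_1\le c$ and $\int g_1=\int g$, and
take $\chi'=\pm(g-g_1(\cdot-R))$. Then $\chi\in\EC$, and
$B\to\pm\int g\Delta\dd t$ as $R\to+\infty$, since $\Delta$ vanishes at
infinity. Varying $g$ and $c$, we get $\sup_\chi B=\|\Delta\|_\pm$.
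\end{proof}

\begin{theorem}\label{T-conv}
Let $\Theta$ be unbounded, let $n>0$, and let $F$ and $G$ be profiles. The
following assertions are equivalent:
\begin{enumerate}[label=$(\roman*)$]
\item $G=F*H$ for some probability measure $H$;
\item $\EE_n(F)\succeq\EE_n(G)$;
\item $V(\EE_n(F),m)\ge V(\EE_n(G),m)$ for every compactly supported $m$.
\end{enumerate}
\end{theorem}

Let us describe the idea before giving the proof. In a long window of length
$T$, seeing exactly one event is more likely than seeing none by a factor of
order~$T$. If $(i)$ fails, we construct a testing problem in which only the
empty window contributes to $V$ for the profile $F$, whereas windows with one
event contribute for the profile~$G$.

\begin{proof}
The implications $(i)\Rightarrow(ii)\Rightarrow(iii)$ follow from~\ref{P2}
and~\eqref{V}. Suppose that $(i)$ fails, and put $\rho=a/b\in(0,1)$.

We first construct a periodic function separating the two profiles. By
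Lemma~\ref{L-dual}, there is $\chi\in\EC$ with $\Gamma(\chi)=4\eta>0$. For
$p$ such that $\supp\chi\subset(-p/4,p/4)$, let
\[
f(t)=\sum_{k\in\ZZ}\chi(kp-t)-\sigma(\chi)-2\eta.
\]
For each $z$, the functions $x\mapsto\chi(kp-z+x)$, $k\in\ZZ$, have disjoint
supports, at most one of which meets $[-p/4,p/4]$. Hence
\[
f*F(z)\le-2\eta+\|\chi\|_\infty F\{|x|>p/4\},\qquad
f*G(0)\ge2\eta-\|\chi\|_\infty G\{|x|>p/4\}.
\]
Fix $p$ so large that $f*F\le-\eta$ on $\RR$ and $f*G(0)>\eta$. The set
$A=\{f*G\ge\eta\}$ is then $p$-periodic and contains an interval. Multiplying
$f$ and $\eta$ by a small positive constant, we may also assume that
$\|f\|_\infty\le\rho/2$.

Next, we define the testing problem. Let $T>0$. By~\ref{P1}, we may assume
that $[0,T]\subset\Theta$. For $\ell$ of bounded variation on $[0,T]$, put
\[
\Lambda(\ell)=\ell(T)-\rho\,\ell(0)-\int_0^Tf\dd\ell,
\]
where the integral is in the Riemann--Stieltjes sense. Integration by parts
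shows that $\Lambda(\ell)=\int e^{nr\theta}\ell(\theta)\,m_T(\mathrm d\theta)$
for a finite signed measure $m_T$ on $[0,T]$. By~\ref{P4} and~\eqref{V},
\begin{equation}\label{VT}
V(\EE_n(F),m_T)=\Ex_0\Bigl[\Lambda\Bigl(\prod_{x\in X}\ell^F_x\Bigr)\Bigr]_+,
\qquad\ell_x^F(\theta)=\frac{a+rF(x-\theta)}{a+rF(x)}\,,
\end{equation}
and likewise for $G$, with the same $m_T$. Each $\ell_x^F$ is nonincreasing
on $[0,T]$, starts from $1$ and stays at or above~$\rho$.

The key property of $\Lambda$ is that additional events can only decrease it.
Let $\ell_1,\ell_2:[0,T]\to[0,1]$ be nonincreasing, with
$\ell_1(0)=\ell_2(0)=1$ and $\ell_1\ge\rho$, and put $d=1-\ell_2(T)$. The
function $g=\ell_1(1-\ell_2)$ satisfies $g(0)=0$ and $\rho d\le g(T)\le d$,
and its total variation is at most $2d$. So $|\int_0^Tf\dd g|\le\rho d$ and
$0\le\Lambda(g)\le2d$, that is,
\begin{equation}\label{product}
\Lambda(\ell_1)-2d\le\Lambda(\ell_1\ell_2)\le\Lambda(\ell_1).
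\end{equation}

For a single event, we have
\[
\Lambda(\ell_x^F)=\frac{a+rF(x-T)}{a+rF(x)}-\rho
+\frac r{a+rF(x)}\int_{(x-T,\,x]}f(x-z)\,F(\mathrm dz).
\]
As $q\to+\infty$, this equals $\frac rb\,f*F(x)+o(1)$, uniformly in $T\ge2q$
and $x\in[q,T-q]$. The same holds for $G$. So, with $c_0=r\eta/(2b)$, we can
fix $q$ independent of $T$ such that
\begin{equation}\label{single}
\Lambda(\ell_x^F)\le0\ \text{ for }x\in[q,T-q],\qquad
\Lambda(\ell_x^G)\ge c_0\ \text{ for }x\in A\cap[q,T-q].
\end{equation}

We can now bound the two values. By~\eqref{product} with $\ell_1\equiv1$, the
variable under the expectation in~\eqref{VT} is at most $1-\rho$.
By~\eqref{product} and~\eqref{single}, it vanishes whenever $X$ has an event
in $[q,T-q]$. Hence
\begin{equation}\label{upper}
V(\EE_n(F),m_T)\le\exp\Bigl\{-nb(T-2q)+nr\int_0^{+\infty}(1-F)\dd t\Bigr\}.
\end{equation}

For $G$, let $J=[-q',T+q']$, and let $\ell_2$ be the product of the
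$\ell^G_x$ over the events outside~$J$. Then
$d\le\sum_{x\notin J}(1-\ell_x^G(T))$, and so
\[
\Ex_0\,d\le nr\int_{\RR\setminus J}\bigl(G(x)-G(x-T)\bigr)\dd x
\le nr\Bigl(\int_{-\infty}^{-q'}G\dd t+\int_{q'}^{+\infty}(1-G)\dd t\Bigr).
\]
Fix $q'\ge0$, independent of $T$, such that this is at most $c_0/8$. Then
$d\le c_0/4$ with probability at least $1/2$, independently of the events
in~$J$. If, in addition, $J$ contains exactly one event and this event
belongs to $A\cap[q,T-q]$, then \eqref{product} and~\eqref{single} give
$\Lambda\ge c_0/2$. Therefore
\begin{equation}\label{lower}
V(\EE_n(G),m_T)\ge\frac{c_0}4\,na\,\bigl|A\cap[q,T-q]\bigr|\,e^{-nb(T+2q')}.
\end{equation}
The Lebesgue measure of $A\cap[q,T-q]$ grows linearly with $T$. For large
$T$, the bound~\eqref{lower} thus exceeds the bound~\eqref{upper}, and
$(iii)$ fails.
\end{proof}

\begin{remark}
If $F$ and $G$ have compact supports, then $f$, $c_0$, $q$ and $q'$ can be
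chosen independently of~$n$. Comparing \eqref{upper} with \eqref{lower} and
using~\ref{P1}, we see that Theorem~\ref{T-conv} holds for $F_\delta$ and
$G_\delta$ on a \emph{bounded} $\Theta$ as soon as
$n|\Theta|\ge Ce^{Cn\delta}$, where $C$ depends only on $F$, $G$, $a$
and~$b$. For large $n$, this covers the fast and critical regimes.
\end{remark}

Recall that $F$ is called \emph{self-decomposable} if $F_c$ is a convolution
factor of $F$ for every $c\in(0,1)$. Theorem~\ref{T-conv} gives at once the
following answer to the question in the title.

\begin{corollary}
Let $\Theta$ be unbounded and $n>0$. We have
$\EE_n(F_\delta)\succeq\EE_n(F_{\delta'})$ for all $0<\delta<\delta'$ if and
only if $F$ is self-decomposable.
\end{corollary}

The exponential and Gaussian profiles have this property. On the other hand,
self-decomposable laws are infinitely divisible, and a nondegenerate
infinitely divisible law has unbounded support (see \citet{Sato99}). So the
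property fails for every transition of finite positive duration, including
the power profiles $t^\kappa$, $0\le t\le1$, proposed in \citet{AD26}.

\section{Deficiency in the fast regime}
\label{S-fast}

The quantity $D(F,G)$ also gives the size of the deficiency. The next theorem
is an asymptotic counterpart of the formula of \citet{Tor72}, with total
variation between the noises replaced by an $L^1$-type distance between the
profiles. The interval $\Theta$ is fixed and may be bounded.

\begin{theorem}\label{T-def}
Let $F$ and $G$ be profiles, and let $\delta_n>0$ satisfy $n\delta_n\to0$ as
$n\to+\infty$. Then
\[
\df\bigl(\EE_n(F_{\delta_n}),\EE_n(G_{\delta_n})\bigr)
=|r|\,n\delta_n\bigl(D(F,G)+o(1)\bigr).
\]
\end{theorem}

\begin{proof}
Put $\varepsilon=n\delta_n$ and denote the deficiency by $\df_n$.
By~\ref{P1}, we may work with $\EE_\varepsilon(F)=(\Pb_\theta)$ and
$\EE_\varepsilon(G)=(\Qb_\theta)$ on $\Theta/\delta_n$. Displacing the events
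and applying~\ref{P3}, we obtain $\df_n\le\varepsilon rD(F,G)$.

For the lower bound, fix $\chi\in\EC$ and $T>0$. For large $n$, we may assume
that the parameter set contains $[0,T]$. Choose a kernel $K$ such that
$\|\Pb_\theta K-\Qb_\theta\|\le\df_n+\varepsilon^2$ for all $\theta$. The
constants in the terms $O(\cdot)$ below may depend on $\chi$ and $T$, but not
on $K$ or on the parameter in $[0,T]$.

Under $\Pb_\theta$, the observation is the superposition of a process of law
$\Pb_T$ and an independent process with intensity
$\varepsilon r(F(t-\theta)-F(t-T))$, whose total mass is at most
$\varepsilon rT$. Let $\Pb_T^z$ be the law obtained from $\Pb_T$ by adding an
event at~$z$. Up to $O(\varepsilon^2)$ in total variation, $\Pb_\theta$ is
then equal to
\[
\widetilde\Pb_\theta=\Pb_T
+\varepsilon r\int_\theta^T\!\!\int(\Pb_T^{x+s}-\Pb_T)\,F(\mathrm dx)\dd s.
\]
Define $\widetilde\Qb_\theta$ similarly, and let
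$e_\theta=\widetilde\Qb_\theta-\widetilde\Pb_\theta K$. We have
$e_\theta=e_T+\varepsilon r\int_\theta^T\gamma_s\dd s$, where
\[
\gamma_s=\int(\Qb_T^{y+s}-\Qb_T)\,G(\mathrm dy)
-\int(\Pb_T^{x+s}K-\Pb_TK)\,F(\mathrm dx).
\]
The signed measure $e_\theta$ has total mass zero, so
$|e_\theta(g)|\le(\df_n+O(\varepsilon^2))\osc g$ for every bounded measurable
function $g$.

Let $W$ be a bounded interval containing $[0,T]+\supp\chi$. Put
$g_\theta(Y)=\chi(y-\theta)$ if $Y$ has exactly one event $y$ in $W$, and
$g_\theta(Y)=0$ otherwise. Then $\osc\partial_\theta g_\theta\le1$ and
$\osc g_\theta\le2\|\chi\|_\infty$. Integrating by parts in $\theta$, we get
\begin{equation}\label{parts}
\begin{aligned}
\varepsilon r\int_0^T\gamma_s(g_s)\dd s
&=\int_0^Te_\theta(\partial_\theta g_\theta)\dd\theta+e_0(g_0)-e_T(g_T)\\
&\le\bigl(\df_n+O(\varepsilon^2)\bigr)\bigl(T+4\|\chi\|_\infty\bigr).
\end{aligned}
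\end{equation}

Let us bound the left-hand side from below. Under $\Qb_T$, the window $W$ is
empty with probability $1-O(\varepsilon)$. Hence $\Qb_T(g_s)=O(\varepsilon)$,
and $\Qb_T^{y+s}(g_s)=\chi(y)+O(\varepsilon)$ uniformly in~$y$. Since
$\df_n=O(\varepsilon)$, we also have $\Pb_TK(g_s)=O(\varepsilon)$.

For the remaining term, let $\kappa(z,\mathrm dy)$ be the probability under
$\Pb_T^zK$ that $W$ contains exactly one event and that this event lies in
$\mathrm dy$. The change of variable $z=x+s$ gives
\[
\int_0^T\!\!\int\Pb_T^{x+s}K(g_s)\,F(\mathrm dx)\dd s
=\iiint\ind_{\{0\le z-x\le T\}}\,\chi(x+y-z)\,
\kappa(z,\mathrm dy)\,F(\mathrm dx)\dd z.
\]
Replacing the indicator by $\ind_{\{0\le z\le T\}}$ changes this integral by
at most $C_\chi=2\|\chi\|_\infty\int|x|\,F(\mathrm dx)$. After the
replacement, we can integrate first in $x$ and bound the integral by
$T\sigma(\chi)$. Altogether,
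\[
\int_0^T\gamma_s(g_s)\dd s\ge T\,\Gamma(\chi)-C_\chi-O(\varepsilon),
\]
and \eqref{parts} yields
\[
\liminf_{n\to+\infty}\frac{\df_n}{\varepsilon r}
\ge\frac{T\,\Gamma(\chi)-C_\chi}{T+4\|\chi\|_\infty}\,.
\]
We conclude by letting $T\to+\infty$ and applying Lemma~\ref{L-dual}.
\end{proof}

In two cases of particular interest, the constant can be computed.

\begin{corollary}
Let $\delta_n>0$ and $n\delta_n\to0$.
\begin{enumerate}[label=$(\roman*)$]
\item If $\xi$ has law $F$, the Le~Cam distance between $\EE_n(F_{\delta_n})$
and the pure change-point experiment $\EE_n(F_0)$ is
\[
|r|\,n\delta_n\Bigl(\tfrac12\,\Ex|\xi-\Ex\xi|+o(1)\Bigr).
\]
For the linear profile, it is equivalent to $|r|\,n\delta_n/8$.
\item For every $c>0$,
\[
\df\bigl(\EE_n(U_{\delta_n}),\EE_n(U_{c\delta_n})\bigr)
=|r|\,n\delta_n\Bigl(\frac{\{c\}(1-\{c\})}{8c}+o(1)\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
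For $(i)$, note that $\EE_n(F_0)\succeq\EE_n(F_{\delta_n})$ by~\ref{P2}, so
we only need to find $D(F,F_0)$. If $\zeta$ has law $H$ and is independent of
$\xi$, then
\[
\|F_0-F*H\|_\pm=\max\{\Ex(\xi+\zeta)_+,\Ex(\xi+\zeta)_-\}.
\]
This is infinite unless $\zeta$ is integrable, and by Jensen's inequality it
does not increase when $\zeta$ is replaced by its mean~$h$. The two terms are
then monotone in $h$ in opposite directions, and both equal
$\frac12\Ex|\xi-\Ex\xi|$ at $h=-\Ex\xi$.

For $(ii)$, write $c=k+s$ with $s=\{c\}$. If $s=0$, then $D(U,U_c)=0$.
Otherwise, take
\[
H=\frac1c\sum_{j=0}^{k-1}\langle j\rangle
+\frac sc\,\Bigl\langle k-\frac{1-s}2\Bigr\rangle.
\]
Then $U_c-U*H$ is $s/c$ times the difference of the distribution functions of
two uniform laws with the same center and with lengths $s$ and~$1$. The
positive and negative parts of this difference both have integral $(1-s)/8$.
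So $D(U,U_c)\le s(1-s)/(8c)$.

Conversely, the function $\phi(t)=\frac14-\operatorname{dist}(t-s/2,\ZZ)$ is
$1$-Lipschitz and $1$-periodic, with zero mean over a period. Thus
$\int\phi\dd(U*H)=0$ for every $H$, and
\[
2\,\|U_c-U*H\|_\pm\ge\int|U_c-U*H|\dd t\ge\int\phi\dd U_c
=\frac1c\int_0^s\phi(t)\dd t=\frac{s(1-s)}{4c}\,.\qedhere
\]
\end{proof}

\section{Conclusion and discussion}
\label{S-disc}

Whether a steeper transition is preferable depends on the problem to be
solved. For estimation with a convex loss and for one-sided tests it always
is, at any sample size and for any profile. For all decision problems at
once, or even for all tests, it must be a convolution factor of the slower
one, and a larger sample does not relax this condition. In the fast regime,
the agreement with the pure change-point model found by \citet{AD21,AD26} now
has an exact first-order error. For losses with values in $[0,1]$, the
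attainable risks in the linear and pure models differ by at most
$|r|\,n\delta_n/8$, and the constant $1/8$ cannot be improved.

The convolution criterion is not a general feature of Poisson shift
experiments. Our proof uses the fact that the two intensities have the same
positive levels. For an example outside this setting, take $a=0$, $b=1/2$ and
\[
F(t)=\frac{6-2e^{-t}}{6-e^{-t}}\,\ind_{\{t\ge0\}}.
\]
In $\EE_2(F)$, the delay between $\theta$ and the first event has survival
function $\frac65e^{-t}-\frac15e^{-2t}$. Its Laplace transform is the first
factor in the identity
\[
\frac{4z+10}{5(1+z)(2+z)}
\Bigl(\frac58+\frac38\cdot\frac1{1+2z}\cdot\frac5{5+2z}\Bigr)=\frac1{1+2z}\,.
\]
The second factor is also the Laplace transform of a probability law. So,
adding an independent variable to the first event, we obtain $\theta$ plus an
exponential variable of rate $1/2$. Continuing from this point with a
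homogeneous Poisson process of the same rate shows that
$\EE_2(F)\succeq\EE_1(F_0)$, although $F$ is not a convolution factor of
$F_0$. It would be interesting to know, for $a>0$, whether additional
observations can compensate for a non-integer ratio in Theorem~\ref{T-ramp},
and how many are needed.

Some other questions remain open. We do not know whether
Theorem~\ref{T-disp} extends to non-convex losses, such as the indicator of a
large error, or whether Theorem~\ref{T-conv} holds for profiles without a
first moment. Apart from Remark~\ref{R-psi}, we have considered only constant
baselines. Finally, in the slow regime, the size of the deficiency between
two linear transitions with a non-integer ratio of lengths is still to be
determined.

\end{document}
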